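# A Sharp Revenue Guarantee for Stationary Bid Prices in Network Revenue Management Problems with Smooth Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation-based methods for bid prices climb a nonconcave revenue function and are known to reach a stationary point. We determine how much such a point earns. We assume Poisson requests with intensities that are smooth in time and fare, local traffic at marginal and high fares on each of $m$ legs, and large capacities $x_i$ of order $c\ge\rho^4$. Here $\rho$ is the ratio of the top fare to the top of the bid price range. If the acceptance rule is smoothed over a width of at most $c^{-1/2}$, then every stationary point in that range has expected revenue
$$Z^*-\sum_i\lambda_i^*\sqrt{2x_i\ln\rho}\ \pm\ O(m\sqrt c),$$
where $Z^*$ and $\lambda^*$ are the value and bid prices of the deterministic linear program. No open-loop acceptance rule does better by more than $O(m\sqrt c)$, whereas $\lambda^*$ itself loses at least order $\rho\sqrt c$ per positively priced leg. The same formula holds for bid prices that equal the marginal values of capacity that they induce. The constants do not depend on $c$ or $\rho$, and they do not depend on the size of the network if itineraries have at most two legs.

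---

A bid price policy sells an itinerary when its fare covers the prices of the legs that it uses. These prices usually come from a deterministic linear program. Topaloglu (2008) proposed instead to simulate the policy and adjust the prices along sample path derivatives of a smoothed revenue function. In his experiments this approach beats the linear program, most clearly when high fares are much larger than low fares. His convergence result, however, only delivers a stationary point, and he observes that this may be a saddle point or a local minimum. He also considers pricing each leg at the derivative of the revenue with respect to its capacity, and sets the idea aside because the derivative changes once the new prices are used.

In this paper, we address both issues for smooth Poisson demand with local traffic on every leg and large capacities. We call bid prices *self-consistent* if each one equals the positive part of the value of a seat under the policy that they define. We show that stationary points in the bid price range are almost self-consistent. We then show that almost self-consistent prices earn nearly as much as the best open-loop rule. Their loss is the cost of a safety margin of $\sqrt{2x_i\ln\rho}$ seats on each leg $i$, and the factor $\sqrt2$ is exact. The linear program keeps no margin, so its loss grows at least linearly in $\rho$.

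Two difficulties arise. First, the value of a seat depends on the random order in which the legs sell out, and it can be negative. We therefore cannot argue one leg at a time. We use instead the fact that revenue is unchanged when the clock is reparameterized, which yields balance equations for the whole network. Second, one extra request can alter sales far away. We show that local traffic absorbs such disturbances, and that the errors they cause are proportional to the sell-out probabilities. The balance equations in turn keep these probabilities small.

The closest work is on simulation-based controls. Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) tune protection levels, and Chaneton and Vulcano (2011) tune bid prices under customer choice. The convergence guarantees in this literature are local. Global guarantees are available when there is hidden structure. Chen, He, Hu and Ye (2022) convexify a booking limit model by a change of variables. Elmachtoub and Shi (2023) reduce static pricing of one reusable resource to a concave fractional program. Bhandari and Russo (2024) give conditions, such as closure under policy improvement, that exclude poor stationary points. Our work differs in that it uses no convex reformulation, and static bid prices are not closed under policy improvement.

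Asymptotic guarantees for controls derived from the linear program go back to Talluri and van Ryzin (1998) and Cooper (2002). Policies that react to the remaining capacities can have much smaller losses than static ones; see Jiang, Ma and Zhang (2022). Our results concern static prices. Hajiaghayi, Kleinberg and Sandholm (2007) build a safety margin into a static threshold, whereas we show that first-order conditions deliver the benefit of the best margin by themselves. Marginal values induced by a policy appear as implied costs in Kelly (1988). One of our balance equations is a network form of the rule of Littlewood (1972), and its derivation parallels the conservation of the Hamiltonian in optimal control. Our coupling for two-leg itineraries is a fractional form of the alternating path argument for greedy matchings.

Our contributions, under the demand and capacity assumptions of Section 1, are as follows. 1) We bound the loss of any bid prices in the range by the cost of the safety margin, an $O(m\sqrt c)$ term and a multiple of the norm of the gradient. 2) We prove that self-consistent prices exist and have the same guarantee as stationary points. 3) We give a matching bound for all open-loop rules and show that the linear program does much worse for large $\rho$. 4) For two-leg itineraries, we extend the guarantee to the boundary of the range when seats may be withheld.

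Section 1 gives the model. Section 2 states the balance equations. Section 3 proves the revenue guarantee. Section 4 compares it with benchmark strategies. Supporting proofs are in the supplement.

## 1 PROBLEM FORMULATION

There are $m$ legs, and leg $i$ has integer capacity $x_i$. An itinerary $j$ is a nonempty set of at most $L\le m$ legs, with incidence vector $a_j$. Every single leg is an itinerary, which we call *local* and denote by $i$. A *two-leg network* has $L\le2$. For a vector $v$, we write $v(j)=\sum_{i\in j}v_i$.

A request $(t,j,r)$ arrives at time $t\in[0,1]$, asks for itinerary $j$ and offers fare $r\ge0$. The requests form a Poisson process $\omega$ with intensity $f_j(t,r)$. We scale money so that the bid price range is $[0,1]^m$. We assume that there are $K\ge2$, $\rho\ge2$ and $c\ge\rho^4$ with the following properties.

**(A.1)** We have $x_i\le Kc$, and $x_i$ exceeds by at least $c/K$ the expected number of requests that use leg $i$ and have fare above one.

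**(A.2)** Each $f_j$ is twice continuously differentiable and vanishes for $r\ge\rho$. There are numbers $d_j$, with $\sum_{j\ni i}d_j\le Kc$ for all $i$, that bound each of $f_j$, $|\partial_tf_j|$, $|\partial_rf_j|$, $\int f_j\,dr$ and $\int|\partial_tf_j|\,dr$.

**(A.3)** For all $i$ and $t$, we have $f_i(t,r)\ge c/K$ for $r\le1+1/K$, and $\int_{1+1/K}^\rho(r-1)f_i(t,r)\,dr\ge\rho c/K$.

A typical example mixes a low-fare density with a high-fare density stretched by the factor $\rho$, in proportions that change over time. We call local requests with fare above $1+1/K$ *premium*. They arrive at rate at least $c/K$ on each leg.

Throughout, $C$ is a positive constant whose value may change from line to line. **It depends only on $K$ for two-leg networks, and on $K$ and $m$ otherwise.** All results assume that $c$ exceeds such a constant.

Fix $0\le b\le c^{-1/2}$ and a nondecreasing $\theta$ with $\theta(s)=0$ for $s<0$ and $\theta(s)=1$ for $s\ge b$. Let $X_i(t)$ be the remaining capacity, and let $O_j(t)=\min\{1,\min_{i\in j}X_i(t)\}$. Under bid prices $\lambda$, a request has *amount* $y$ and results in the *sale* $u$, where
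$$y=\theta(r-\lambda(j)),\qquad u=\min\{y,O_j(t-)\}.\tag{1}$$
The sale earns $ru$ and consumes $ua_j$. We write $R(x)$ for the total revenue and $V(\lambda,x)$, or simply $V(\lambda)$, for its expectation. For $b=0$, this is the usual bid price policy. For $b>0$, it is the smoothed policy of Topaloglu (2008) without capacity perturbations. We let $V^0(\lambda)$ be the expected revenue with the amounts $y^0=\mathbf 1(r\ge\lambda(j)+b)$, so that only whole seats are sold.

The deterministic linear program has value $Z^*=\min_{\lambda\ge0}U(\lambda)$, where
$$U(\lambda)=\sum_i\lambda_ix_i+\sum_j\iint(r-\lambda(j))^+f_j(t,r)\,dr\,dt.$$
By (A.1), $\partial_iU>0$ when $\lambda_i\ge1$, so any minimizer $\lambda^*$ lies in $[0,1]^m$. By (A.3), $U$ is strongly convex there, and
$$U(\lambda)\ge Z^*+\frac c{2K}\|\lambda-\lambda^*\|_2^2\qquad\text{for }\lambda\in[0,1]^m.\tag{2}$$
The safety margins and their cost are
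$$h_i=\sqrt{2x_i\ln\rho},\qquad S=\sum_i\lambda_i^*h_i.$$

## 2 DISPLACEMENT COSTS AND BALANCE EQUATIONS

Fix $\lambda\in[0,1]^m$. The displacement cost of itinerary $j$ is $D_j=R(x)-R(x-a_j)$, with mean $\bar D_j$. The value of a seat on leg $i$ is $\mu_i=\bar D_i$. We call $\lambda$ *stationary* if $\nabla V(\lambda)=0$, and *self-consistent* if $\lambda=\mu^+$.

Let $o_j(t)=\mathbb E\,O_j(t)$, which is continuous and nonincreasing with $o_j(0)=1$. Let $\pi_i=\mathbb P\{X_i(1)<2\}$, and set
$$\Pi=\sum_i\pi_i,\qquad W=\sum_i\int_0^1(1-o_i(t))\,dt,\qquad\eta=\frac\rho{\sqrt c},\qquad\mathcal E=\sqrt c\,(m+\rho\Pi).$$
Thus $W$ measures the total time for which the legs are closed. Let $q_j(t)$ and $g_j(t)$ be the integrals of $f_j(t,r)$ and $rf_j(t,r)$ over $r\ge\lambda(j)+b$. Section B of the supplement proves the next lemma.

**Lemma 1** *The following statements hold.*

**(B.1)** *We have $|\mu_i|\le C\rho\pi_i$ and $\pi_i\le4(1-o_i(1))+C/c$.*

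**(B.2)** *We have $|\bar D_j-\mu(j)|\le C\eta$ and $|V(\lambda,x+a_i)-V(\lambda,x)-\mu_i|\le C\eta$.*

**(B.3)** *Let $\varphi(t)=1$ or $\varphi(t)=1-t$, and let $v_j=\varphi(1)q_j(1)o_j(1)+\int_0^1\varphi q_j\,(-do_j)$. Then*
$$\Big|\sum_j\int_0^1\varphi g_j\,(-do_j)-\sum_jv_j\bar D_j\Big|\le C\mathcal E.$$

**(B.4)** *Let $w_j=\int_0^1f_j(t,\lambda(j)+b)\,o_j(t)\,dt$. Then $w_i\ge x_i/(4K^2)$ for every leg $i$, and*
$$\Big\|\nabla V(\lambda)-\sum_jw_j\big(\bar D_j-\lambda(j)\big)a_j\Big\|_1\le C\mathcal E.$$

The balance equations are (B.3). For one leg with constant rates, the case $\varphi=1$ says that a seat is worth the average accepted fare times the probability of selling out.

We also need three elementary bounds. Let $Y_i$ be the sum of the amounts of all requests that use leg $i$, and let $s_i=x_i-\mathbb EY_i$. Whenever $u<y$, some leg of the itinerary is empty after the sale. Charging $y-u$ to that leg gives
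$$\sum_{\text{requests}}(y-u)\le\sum_i(Y_i-x_i)^+.\tag{3}$$
Conversely, $\sum_i(Y_i-x_i)^+\le L\sum(y-u)$, and $y-u\le\sum_{i\in j}(1-O_i(t-))$. Therefore,
$$\sum_i\mathbb E(Y_i-x_i)^+\le LKcW.\tag{4}$$
Finally, $Y_i$ is compound Poisson with jumps in $[0,1]$, and $X_i(1)<2$ implies $Y_i>x_i-2$. Bernstein's inequality gives
$$\pi_i\le\exp\{-(s_i-2)^2/(2x_i)\}\qquad\text{if }s_i\ge2.\tag{5}$$

## 3 REVENUE AT STATIONARY AND SELF-CONSISTENT BID PRICES

### 3.1 THE MAIN GUARANTEE

**Proposition 1** *Assume (A.1)–(A.3), $b\le c^{-1/2}$ and $c\ge\max\{C,\rho^4\}$. For every $\lambda\in[0,1]^m$,*
$$\min\{V(\lambda),V^0(\lambda)\}\ \ge\ Z^*-S-C\big(m\sqrt c+\Gamma\big),\tag{6}$$
*where $\Gamma=\min\{\|\nabla V(\lambda)\|_1,\ c\|\lambda-\mu^+\|_1\}$. In particular, (6) holds with $\Gamma=0$ at every stationary point and every self-consistent point in $[0,1]^m$. A self-consistent point exists.*

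**Proof** We proceed in four steps.

*Step 1: A small gradient implies approximate self-consistency.* We claim that there is a vector $\varepsilon\ge0$ with
$$|\lambda_i-\mu_i^+|\le\varepsilon_i+C\eta\ \text{ for all }i,\qquad c\sum_i\varepsilon_i\le C(\Gamma+\mathcal E).\tag{7}$$
If $\Gamma=c\|\lambda-\mu^+\|_1$, take $\varepsilon=|\lambda-\mu^+|$. Otherwise, let $H=\sum_jw_ja_ja_j^\top$. Since $w_j\le d_j$, (B.2) and (B.4) give
$$\nabla V=H(\mu-\lambda)+\alpha+\alpha',\qquad\|\alpha\|_1\le C\mathcal E,\quad\|\alpha'\|_\infty\le Cc\eta.\tag{8}$$

In a two-leg network, the $i$th diagonal entry of the symmetric matrix $H$ exceeds the sum of the other entries in its row by $w_i\ge c/C$. Hence $H^{-1}$ has norm at most $C/c$ on both $\ell_1$ and $\ell_\infty$. In a general network, the eigenvalues of $H$ are at least $\min_iw_i$, so the same bounds hold with an extra factor $\sqrt m$. We obtain (7) with $\varepsilon=|H^{-1}(\nabla V-\alpha)|$, because $|\lambda_i-\mu_i^+|\le|\lambda_i-\mu_i|$.

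*Step 2: The legs close rarely and late.* Apply (B.3) with $\varphi=1$. We have $g_i\ge\rho c/K$ and $0\le v_j\le d_j$. By (B.2) and (7),
$$\frac{\rho c}K\sum_i(1-o_i(1))\le Kc\sum_i(1+\varepsilon_i+C\eta)+C\mathcal E\le C(cm+\Gamma+\mathcal E).$$
With (B.1), this gives $\rho c\Pi\le C(cm+\Gamma)+C\rho\sqrt c\,\Pi$. For large $c$, the last term is at most half of the left side. Therefore,
$$\rho\Pi\le C(m+\Gamma/c),\qquad\mathcal E\le C(m\sqrt c+\Gamma).\tag{9}$$

Next apply (B.3) with $\varphi=1-t$, and subtract $\sum_jv_j\lambda(j)$ from both sums. We have $g_j-\lambda(j)q_j\ge0$ for all $j$, and $g_i-\lambda_iq_i\ge\rho c/K$ for local itineraries. Since $\int(1-t)(-do_j)=\int(1-o_j)\,dt$, we obtain
$$\frac{\rho c}KW\le\sum_jv_j\big(\bar D_j-\lambda(j)\big)+C\mathcal E,\qquad0\le v_j\le d_j,\qquad\sum_jv_j\le KcW.\tag{10}$$
By (B.2) and (7), the sum on the right of the first inequality is at most $Kc\sum_i\varepsilon_i+C\eta cW$. The second term can be absorbed on the left, because $\eta/\rho=c^{-1/2}$. Using (7) and (9),
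$$\rho cW\le C(m\sqrt c+\Gamma).\tag{11}$$

*Step 3: A dual certificate.* Let $\lambda_i'=\min\{\lambda_i,\mu_i^+\}$. Then $0\le\lambda_i-\lambda_i'\le\min\{1,\varepsilon_i+C\eta\}$. Since $c\eta^2=\rho^2\le\sqrt c$,
$$c\|\lambda-\lambda'\|_2^2\le2c\sum_i\varepsilon_i+Cm\sqrt c\le C(m\sqrt c+\Gamma).\tag{12}$$
By (3), $V(\lambda)\ge\mathbb E\sum ry-\rho\sum_i\mathbb E(Y_i-x_i)^+$. It follows that
$$U(\lambda')-V(\lambda)\le\sum_i\lambda_i's_i+\mathbb E\sum_{\text{requests}}\big[(r-\lambda'(j))^+-y(r-\lambda'(j))\big]+\rho\sum_i\mathbb E(Y_i-x_i)^+.$$

The bracket vanishes unless $\lambda'(j)\le r\le\lambda(j)+b$, and it never exceeds the length of this interval. The middle term is thus at most
$$\sum_jd_j(\lambda(j)-\lambda'(j)+b)^2\le Cc\big(\|\lambda-\lambda'\|_2^2+mb^2\big).$$
By (4), (11) and (12),
$$U(\lambda')-V(\lambda)\le\sum_i\lambda_i's_i+C(m\sqrt c+\Gamma).\tag{13}$$
The same inequality holds for $V^0$. Replacing $y$ by $y^0$ does not increase $Y_i$, increases $s_i$ by at most $Kbc\le K\sqrt c$, and preserves the bound on the bracket.

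*Step 4: The cost of idle seats.* We claim that $\lambda_i'(s_i-h_i)\le C\sqrt c$. This is clear if $s_i\le h_i+2$. Otherwise, write $s_i=h_i+2+p$ with $p>0$. By (B.1), (5) and the definition of $h_i$,
$$\lambda_i'\le C\rho\pi_i\le Ce^{-p^2/(2x_i)}.$$
The claim follows because $pe^{-p^2/(2x_i)}\le\sqrt{x_i}$.

Combining the claim with (2) and (13),
$$Z^*-V(\lambda)\le S+\sum_i\Big[(\lambda_i'-\lambda_i^*)h_i-\frac c{2K}(\lambda_i'-\lambda_i^*)^2\Big]+C(m\sqrt c+\Gamma),$$
and likewise for $V^0$. Each bracket is at most $Kh_i^2/(2c)\le K^2\ln\rho\le C\sqrt c$. This proves (6).

For existence, note that $\lambda_i=1$ implies $s_i\ge c/K$ by (A.1). By (5) and (B.1), for large $c$,
$$\lambda_i=1\quad\Longrightarrow\quad\mu_i<1.\tag{14}$$
The continuous map $\lambda\mapsto(\min\{1,\mu_i^+\})_i$ has a fixed point by Brouwer's theorem. By (14), this point is self-consistent. □

### 3.2 THE ALGORITHM AND THE BOUNDARY

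Consider the iteration of Topaloglu (2008), applied to (1) and projected onto $[0,1]^m$. Section D of the supplement shows that, for smooth $\theta$ and the usual step sizes, its limit points satisfy the Kuhn–Tucker conditions with probability one. Proposition 1 applies with $\Gamma=0$ to every interior limit point.

A Kuhn–Tucker point on the boundary need not be stationary. The obstacle is a leg whose price is zero and whose seats have negative value. We remove it by allowing the airline to offer fewer seats. For $\kappa>0$, call an integer vector $z$ *admissible* if $\lceil\kappa c\rceil\le z_i\le x_i$ for all $i$. Call $(\lambda,z)$ *locally optimal* if $z$ is admissible, $\lambda$ is a Kuhn–Tucker point for maximizing $V(\cdot,z)$ on $[0,1]^m$, and no admissible change of $z$ by one seat increases $V(\lambda,z)$.

**Proposition 2** *For two-leg networks, there is $\kappa>0$, depending only on $K$, such that under the assumptions of Proposition 1 every locally optimal pair satisfies*
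$$V(\lambda,z)\ge Z^*-S-Cm\sqrt c.$$

**Proof** We define the quantities of Section 2 with $z$ in place of $x$, while $U$, $Z^*$ and $S$ still refer to $x$. The proof of Lemma 1 uses (A.1) only to know that the capacities are of order $c$. It therefore applies to $z$, with $C$ depending on $\kappa$. We write $C_0$ for constants that do not depend on $\kappa$. Lemma 2 of the supplement does not involve the capacities, so $|\mu_i|\le C_0\rho$.

Take $\kappa\le1/(4K)$. Let $\mathcal F=\{i:z_i=x_i\}$ and $\mathcal Z=\{i:z_i=\lceil\kappa c\rceil\}$. Local optimality gives $\mu_i\ge0$ for $i\notin\mathcal Z$. With (B.2), it also gives $\mu_i\le C\eta$ for $i\notin\mathcal F$.

A leg $i\in\mathcal Z$ is empty after $\lceil\kappa c\rceil$ premium requests. Hence $\int o_i\,dt\le2K\kappa$, and $w_j\le2K\kappa d_j$ for all $j\ni i$. Writing $\mu^-$ for the negative part of $\mu$, we obtain
$$W\ge|\mathcal Z|/2,\qquad\|H\mu^-\|_1\le C_0\kappa\rho c|\mathcal Z|.\tag{15}$$

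Let $\nu_i=\mu_i-\lambda_i$ on $\mathcal F$ and $\nu_i=-\lambda_i$ elsewhere. Each component of $\mu-\lambda$ is then within $C\eta$ of that of $\nu-\mu^-$. If $\nu_i<0$, then $\lambda_i>0$. If $\nu_i>0$, then $i\in\mathcal F$, and $\lambda_i<1$ by (14). The Kuhn–Tucker conditions therefore give $\operatorname{sgn}(\nu_i)\,\partial_iV\le0$.

Let $M$ be $H$ with its off-diagonal entries negated. By (8),
$$(M|\nu|)_i\le\operatorname{sgn}(\nu_i)(H\nu)_i\le(H\mu^-)_i+|\alpha_i|+Cc\eta.$$
The matrix $M$ is symmetric, has nonpositive off-diagonal entries and has row sums $w_i\ge c/C$. Its inverse is thus nonnegative. With $\varepsilon=M^{-1}(H\mu^-+|\alpha|)$, we get
$$|\nu_i|\le\varepsilon_i+C\eta,\qquad\sum_iw_i\varepsilon_i\le C_0\kappa\rho c|\mathcal Z|+C\mathcal E.\tag{16}$$

We have $w_i\ge c/C_0$ on $\mathcal F$, and $\mu_i-\lambda_i\le C\eta$ off $\mathcal F$. Hence (10) gives
$$\frac{\rho c}KW\le Kc\sum_{i\in\mathcal F}\varepsilon_i+C\eta cW+C\mathcal E\le C_0\kappa\rho c|\mathcal Z|+C\eta cW+C\mathcal E.$$
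Choose $\kappa$ small and then $c$ large. By (15), the first two terms on the right can be absorbed, so $\rho c|\mathcal Z|\le C\mathcal E$. Now (16) implies (7) with $\Gamma=0$.

We repeat Steps 2–4, setting $\lambda_i'=0$ for $i\notin\mathcal F$. Inequality (12) still holds because $\lambda_i=|\nu_i|$ on these legs. The value $U(\lambda')$ is the same for $z$ and $x$, so the result follows. □

## 4 COMPARISON WITH BENCHMARK STRATEGIES

An *open-loop rule* accepts a request $(t,j,r)$, if seats are available, independently with a probability that depends only on $(t,j,r)$. This class contains randomized bid prices and bid prices that follow a fixed schedule over time. Let $m_+$ be the number of legs with $\lambda_i^*>0$.

**Proposition 3** *Under the assumptions of Proposition 1, every open-loop rule has expected revenue at most $Z^*-S+Cm\sqrt c$. The same bound holds for $V(\lambda)$ at every $\lambda\in\mathbb R^m$. The rule that accepts when $r\ge\lambda^*(j)$ has expected revenue at most $Z^*-m_+\rho\sqrt c/C$.*

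**Proof** For any of these rules, $Z^*$ minus the expected revenue equals
$$\sum_i\lambda_i^*\,\mathbb EX_i(1)+\mathbb E\sum_{\text{requests}}\big[(r-\lambda^*(j))^+-u(r-\lambda^*(j))\big].\tag{17}$$
Every bracket is nonnegative. For a premium request on leg $i$, it is at least $(r-1)(1-O_i(t-))$. The second term is thus at least $\rho cW/K$.

An open-loop rule corresponds to random amounts $y\in\{0,1\}$, and (4) remains valid. Let $Y_i^0$ count the requests on leg $i$ with $y=1$. This variable is Poisson, and $\mathbb E(Y_i-Y_i^0)\le K\sqrt c$. Using $X_i(1)\ge(x_i-Y_i)^+$, inequality (4) and $\lambda_i^*\le1$, we see that (17) is at least
$$\sum_i\lambda_i^*\Big[\mathbb E(x_i-Y_i^0)^++\frac\rho C\,\mathbb E(Y_i^0-x_i)^+\Big]-Km\sqrt c.$$

It suffices to show that each bracket is at least $h_i-C\sqrt c$. Let $\tau=\sqrt{2\ln\rho}$. We may assume $\tau\ge3$, since the claim is trivial otherwise. Let $n=x_i-(\tau-3)\sqrt{x_i}$. If $\mathbb EY_i^0\le n$, the first term of the bracket suffices.

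Otherwise, $Y_i^0$ stochastically dominates a Poisson variable $P$ with mean $n$. For integers $k\in[x_i+\sqrt{x_i},\,x_i+2\sqrt{x_i}]$, Stirling's formula gives
$$\mathbb P\{P=k\}\ge\frac{e^{-(k-n)^2/(2n)}}{e\sqrt k}\ge\frac{e^{-(\tau-1)^2/2}}{C\sqrt{x_i}}\ge\frac{e^\tau}{C\rho\sqrt{x_i}}.$$
The middle inequality uses the fact that $\tau^3/\sqrt c$ is bounded. Summing over $k$, the second term of the bracket is at least $\sqrt{x_i}\,e^\tau/C\ge\sqrt{x_i}\,(\tau-\ln C)$, as required.

For the last statement, optimality of $\lambda^*$ gives $\mathbb EY_i=x_i$ whenever $\lambda_i^*>0$. On these legs $\mathbb E(Y_i-x_i)^+\ge\sqrt c/C$. By (4), $\rho cW/K\ge m_+\rho\sqrt c/C$. □

Propositions 1 and 3 give the formula in the abstract. Every stationary or self-consistent $\lambda\in[0,1]^m$ satisfies
$$\Big|V(\lambda)-Z^*+\sum_i\lambda_i^*\sqrt{2x_i\ln\rho}\Big|\le Cm\sqrt c,$$
and so does the whole-seat revenue $V^0(\lambda)$. Suppose that the average of the $\lambda_i^*$ is at least $1/K$. The loss of such a point is then within a factor $1+O(1/\sqrt{\ln\rho})$ of the smallest loss of any open-loop rule as $\rho$ grows. For large $\rho$, it also earns at least $m\rho\sqrt c/C$ more than the bid prices of the linear program.

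These conclusions agree with two experimental findings of Topaloglu (2008): the advantage of simulation grows with the fare ratio, and prices that vary over the horizon add little. His test problems have finitely many fares, however, and so fall outside our assumptions.

## 5 CONCLUSIONS

For smooth Poisson demand with local traffic and large capacities, we showed that every stationary point in the bid price range is within $O(m\sqrt c)$ of the best open-loop rule, uniformly in the fare ratio $\rho\le c^{1/4}$. The guarantee extends to self-consistent prices, which justifies using marginal values of capacity as bid prices at a fixed point.

Several questions remain. First, we do not know whether the constants must depend on $m$ when itineraries have three or more legs. Second, we have not proved that repeatedly replacing $\lambda$ by $\mu^+$ converges. Third, our proofs do not cover correlated arrivals or finitely many fares. Some condition on the fares is needed for a result about all stationary points, since gaps between the fares can make $V$ constant on open sets.

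# SUPPLEMENT

## A PROPAGATION OF A DISTURBANCE

Fix $\lambda\in[0,1]^m$. From some stopping time on, run two copies of (1) on the same requests, starting from capacities at $\ell_1$ distance at most $L$. We mark the second copy with primes. Over the remaining horizon, let
$$T=\sum_i\int|O_i-O_i'|\,dt,\qquad Q=\sum_{\text{requests}}|u-u'|.$$
The two revenues differ by at most $\rho Q$.

**Lemma 2** *Conditional on the past, $\mathbb E(cT+Q)^2\le C$. Moreover, suppose that the first copy is the original system, and the second is obtained by changing the remaining capacities on a set $\mathcal S$ of at most $L$ legs by at most one unit each. Then $\mathbb E(cT+Q)^k\le C\pi(\mathcal S)$ for $k=1,2$.*

**Proof** We first show that the local requests contribute at most $C$ to $Q$ on every sample path.

Consider a two-leg network. If $u>u'$, then some leg $i$ of the itinerary has $X_i'=u'$ and $X_i\ge u$ just before the sale. The sale reduces $|X_i-X_i'|$ by $u-u'$. It increases the gap on the other leg, if there is one, by at most the same quantity. The case $u<u'$ is symmetric. Hence $\|X-X'\|_1$ never increases, and a local request reduces it by $|u-u'|$.

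For a general network, interpolate linearly between the two starting capacities. The sales are continuous and piecewise affine in the interpolation parameter. On each piece, a sale has nonzero slope only if it is positive and empties a leg, and there are at most $m$ such sales. The absolute slope of each is at most $L$ plus the sum of the absolute slopes of the earlier sales. Thus $Q\le2^mL$.

A premium request on leg $i$ has $|u-u'|=|O_i-O_i'|$, and these requests arrive at rate at least $c/K$. By compensation, the part of $T$ accrued after any stopping time has conditional mean at most $C/c$. Every request has $|u-u'|\le\sum_{i\in j}|O_i-O_i'|$. By (A.2), the part of $Q$ accrued after any stopping time then has conditional mean at most $C$.

Let $T_t$ and $Q_t$ be the parts accrued by time $t$. Since the jumps of $Q_t$ are at most one,
$$T^2=2\int(T-T_t)\,dT_t,\qquad Q^2\le\int[1+2(Q-Q_t)]\,dQ_t.$$
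Taking conditional expectations inside the integrals proves the first statement.

For the second, the copies make the same sales and have the same $O_i$ until some leg in $\mathcal S$ has fewer than two seats in the original system. This happens with probability at most $\pi(\mathcal S)$. Apply the first statement at that time. □

In particular, $\mathbb E|D_j|^k\le C\rho^k\pi(j)$ for $k=1,2$.

Let $\gamma_j(t)$ be the expected revenue lost on later requests when a request for $j$ with amount one is inserted at time $t$. This function is continuous, with $\gamma_j(0)=\bar D_j$ and $\gamma_j(1)=0$.

**Lemma 3** *For measurable functions $k_j$ with $|k_j|\le2d_j$,*
$$\sum_j\Big|\int_0^1k_j(t)\big[\gamma_j(t)-o_j(t)\bar D_j\big]dt\Big|\le C\mathcal E.$$

**Proof** If $O_j(t)=1$, then the systems started from $x$ and $x-a_j$ make the same sales up to time $t$. The loss caused by the insertion is then exactly $D_j$. If $O_j(t)=0$, the loss is zero. In the remaining case, its conditional mean is at most $C\rho$ in absolute value by Lemma 2.

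Let $\ell_j$ be the total time during which $0<O_j<1$. Leg $i$ reaches $0<X_i<1$ with probability at most $\pi_i$, and the next premium request empties it. Hence $\mathbb E\ell_j^k\le C\pi(j)/c^k$ for $k=1,2$. By the Cauchy–Schwarz inequality,
$$\int_0^1\big|\gamma_j(t)-\mathbb E[O_j(t)D_j]\big|\,dt\le\mathbb E[\ell_j(C\rho+|D_j|)]\le C\rho\pi(j)/c.$$
Since $\sum_jd_j\pi(j)\le Kc\Pi$, these errors contribute at most $C\rho\Pi$ in total.

It remains to bound $\sum_jd_j|\operatorname{Cov}(F_j,D_j)|$, where $F_j=d_j^{-1}\int k_jO_j\,dt$. Insert a request $\xi$ for itinerary $j'$, and compare the systems with and without it. Then
$$\sum_jd_j\big[F_j(\omega+\xi)-F_j(\omega)\big]^2\le4L\sum_jd_j\sum_{i\in j}\Big(\int|O_i-O_i'|\,dt\Big)^2\le4LKcT^2.$$
By Lemma 2, the right side has mean at most $C\pi(j')/c$. The Poincaré inequality (C.2) gives $\sum_jd_j\operatorname{Var}F_j\le C\Pi$. Also, $\sum_jd_j\mathbb ED_j^2\le C\rho^2c\Pi$. The Cauchy–Schwarz inequality bounds the sum of the covariances by $C\rho\sqrt c\,\Pi$. □

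## B PROOF OF LEMMA 1

For a leg $k$, let $t_k=x_k/(2Kc)$. Let $N$ be the number of premium requests on leg $k$ in $[0,t_k]$, with mean $n\ge c/C$. Let $\xi$ and $\xi'$ be independent draws from their normalized intensity. Let $\mathcal G_k$ be the event that at most $x_k-2$ requests use leg $k$ in $[0,t_k]$. Their expected number is at most $x_k/2$, so $\mathbb P(\mathcal G_k^c)\le Ce^{-c/C}$.

**Verifying (B.1).** The first bound follows from Lemma 2.

Suppose that leg $k$ is not empty at the end under $\omega+\xi+\xi'$. Then it never limits a sale. Deleting $\xi$ and $\xi'$ changes no other sale and leaves more than two seats. By (C.1),
$$\pi_k\le\mathbb E\Big[\frac{N(N-1)}{n^2}\mathbf 1(X_k(1)=0)\Big]\le4\,\mathbb P\{X_k(1)=0\}+\mathbb E\Big[\frac{N^2}{n^2}\mathbf 1(N>2n)\Big].$$
The last term is at most $C/c$, and $\mathbb P\{X_k(1)=0\}\le1-o_k(1)$.

**Verifying (B.2).** Let $\zeta$ have entries in $\{-1,0,1\}$, at most $L$ of them nonzero. Let $G(x,\omega)=R(x)-R(x-\zeta)$. By (C.1) and Lemma 2,
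$$|\mathbb EG(x,\omega+\xi)-\mathbb EG(x,\omega)|=|\mathbb E[(N/n-1)G(x,\omega)]|\le C\rho/\sqrt n\le C\eta.$$

On $\mathcal G_k$, leg $k$ limits no sale before $t_k$ in any of the systems involved. Therefore $G(x,\omega+\xi)=G(x-a_k,\omega)$ on this event. Both variables have $L^2$ norm at most $C\rho$ by Lemma 2, since the first differs from $G(x,\omega)$ by two insertion effects. The event $\mathcal G_k^c$ thus contributes at most $C\rho e^{-c/C}$, and
$$|\mathbb EG(x-a_k,\omega)-\mathbb EG(x,\omega)|\le C\eta.$$

Define $a_{\mathcal S}$ and $\bar D_{\mathcal S}$ for a set of legs $\mathcal S$ as for an itinerary. Taking $\zeta=a_{\mathcal S}$ with $k\notin\mathcal S$ gives $|\bar D_{\mathcal S\cup\{k\}}-\mu_k-\bar D_{\mathcal S}|\le C\eta$. Adding the legs of $j$ one at a time proves the first bound. Taking $\zeta=-a_k$ proves the second.

For the last two statements, let $\Delta_j(t,r)$ be the expected change in revenue caused by inserting $(t,j,r)$. It vanishes for $r<\lambda(j)$. By the definition of $\gamma_j$ and Lemma 2,
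$$\begin{aligned}\Delta_j(t,r)&=r\,o_j(t)-\gamma_j(t)&&\text{if }r\ge\lambda(j)+b,\\|\Delta_j(t,r)|&\le C(1+\rho\pi(j))&&\text{if }\lambda(j)\le r<\lambda(j)+b.\end{aligned}\tag{E.1}$$
We call the second range the *window*. Since $bc\le\sqrt c$,
$$\sum_jb\,d_j(1+\rho\pi(j))\le C\mathcal E.\tag{E.2}$$

**Verifying (B.3).** First let $\varphi$ be smooth and vanish near $0$ and $1$. For small $\delta$, the map $t\mapsto t+\delta\varphi(t)$ is an increasing bijection of $[0,1]$. Revenue depends on the arrival times only through their order. The intensity $(1+\delta\varphi'(t))f_j(t+\delta\varphi(t),r)$ therefore gives the same expected revenue for all small $\delta$. Differentiating at $\delta=0$ by (C.3) yields $\sum_j\iint\partial_t(\varphi f_j)\Delta_j\,dr\,dt=0$.

Now multiply a general smooth $\varphi$ by cutoff functions that increase to one. Since $\Delta_j$ is continuous in $t$, the limit is
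$$\sum_j\iint\partial_t(\varphi f_j)\,\Delta_j\,dr\,dt=\Big[\sum_j\int\varphi f_j\Delta_j\,dr\Big]_{t=0}^{t=1}.$$
Take $\varphi=1$ or $\varphi=1-t$. The windows contribute at most $C\mathcal E$ by (E.1) and (E.2). Up to this error,
$$\sum_j\int\big[(\varphi g_j)'o_j-(\varphi q_j)'\gamma_j\big]dt=\sum_j\Big\{[\varphi g_jo_j]_0^1+\varphi(0)q_j(0)\bar D_j\Big\}.$$

Since $|(\varphi q_j)'|\le2d_j$, Lemma 3 lets us replace $\gamma_j$ by $o_j\bar D_j$ at a cost of $C\mathcal E$. Integration by parts gives
$$\int(\varphi g_j)'o_j\,dt=[\varphi g_jo_j]_0^1+\int\varphi g_j\,(-do_j),\qquad\int(\varphi q_j)'o_j\,dt=v_j-\varphi(0)q_j(0).$$
Substituting these identities proves (B.3).

**Verifying (B.4).** On $\mathcal G_i$, we have $O_i=1$ throughout $[0,t_i]$. Since $b\le1/K$ for large $c$, (A.3) gives $w_i\ge(c/K)\,t_i/2=x_i/(4K^2)$.

Treat the thresholds $p_j=\lambda(j)$ as separate variables. Describe each request with $r\ge p_j$ by $(t,j,s)$, where $s=r-p_j$. In these coordinates the intensity is $f_j(t,p_j+s)$, the sales on a given sample path do not depend on $p$, and the revenue $\sum(p_j+s)u$ is affine in $p$. By (A.2) and (C.3), $V$ is twice continuously differentiable, and
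$$\frac{\partial V}{\partial p_j}=\mathbb E[\text{sales of }j]+\iint\partial_rf_j(t,r)\,\Delta_j(t,r)\,dr\,dt.$$

The window contributes at most $Cb\,d_j(1+\rho\pi(j))$ to the right side. Above the window, the expected sales are $\int q_jo_j\,dt$. By (E.1) and integration by parts,
$$\int_{p_j+b}^\infty\partial_rf_j\,\Delta_j\,dr=f_j(t,p_j+b)\big[\gamma_j(t)-(p_j+b)o_j(t)\big]-q_j(t)o_j(t).$$
The last term cancels the expected sales. Lemma 3 with $k_j(t)=f_j(t,p_j+b)$, together with (E.2), gives
$$\sum_j\big|\partial V/\partial p_j-w_j(\bar D_j-p_j)\big|\le C\mathcal E.$$
Since $\nabla V=\sum_ja_j\,\partial V/\partial p_j$, (B.4) follows. □

## C THREE FACTS ABOUT POISSON PROCESSES

Let $\omega$ be a Poisson process with finite intensity measure $\Lambda$, and let $F$ be a bounded measurable function of $\omega$. The following facts are from Chapters 4, 18 and 19 of Last and Penrose (2017).

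**(C.1)** (Mecke equation.) Let $N$ count the points in a set of measure $n>0$. Let $\xi,\xi'$ be independent draws from the normalized intensity on that set. Then $\mathbb EF(\omega+\xi)=\mathbb E[NF(\omega)]/n$ and $\mathbb EF(\omega+\xi+\xi')=\mathbb E[N(N-1)F(\omega)]/n^2$.

**(C.2)** (Poincaré inequality.) We have $\operatorname{Var}F\le\int\mathbb E[(F(\omega+\xi)-F(\omega))^2]\,\Lambda(d\xi)$.

**(C.3)** (Perturbation formula.) If the density $f^\delta$ of $\Lambda$ is continuously differentiable in $\delta$ as an element of $L^1$, then
$$\frac d{d\delta}\mathbb EF=\int\partial_\delta f^\delta(\xi)\,\mathbb E[F(\omega+\xi)-F(\omega)]\,d\xi.$$
If $f^\delta$ is twice continuously differentiable in this sense, then so is $\mathbb EF$, by applying the formula again.

## D LIMIT POINTS OF THE PROJECTED ALGORITHM

Let $b>0$, and let $\theta$ be continuously differentiable with $\theta'>0$ on $(0,b)$. The algorithm is
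$$\lambda^{k+1}=\operatorname{Proj}_{[0,1]^m}\big(\lambda^k+\sigma^k\nabla_\lambda R(x;\omega^k,\lambda^k)\big),$$
where the sample paths $\omega^k$ are independent, $\sigma^k>0$, $\sum_k\sigma^k=\infty$ and $\sum_k(\sigma^k)^2<\infty$.

Revenue is piecewise affine in the amounts. The interpolation argument of Lemma 2, applied to the amounts, bounds its $\ell_1$ Lipschitz modulus by $2^m\rho$. The amounts in $(0,1)$ have a joint density, and the others are locally constant in $\lambda$ with probability one. Hence revenue is differentiable at any given $\lambda$ with probability one, and its Lipschitz modulus in $\lambda$ is at most proportional to the number of requests. By dominated convergence, the sample path gradient is unbiased. Its second moment is bounded.

Corollary 3.6 of Li and Milzarek (2022) applies to projected stochastic gradient methods with a bounded objective, a Lipschitz gradient, unbiased estimates of bounded variance and these step sizes. It states that $\lambda^k-\operatorname{Proj}(\lambda^k+\nabla V(\lambda^k))\to0$ with probability one. Since $V$ is twice continuously differentiable on $[0,1]^m$, it has an extension to $\mathbb R^m$ that meets these conditions. Every limit point is therefore a Kuhn–Tucker point with probability one.
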